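# SCALING AND SPEED OF THE MODIFIED STEEPEST DESCENT METHOD FOR LINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest descent method of George and Sabari, with step length $\|s_k\|^2/\|A^qs_k\|^2$ and $0<q<\frac12$, is not invariant under rescaling of the equation. We show that rescaling can change its order of convergence. We treat linear equations $Kx=y$ with an isolated largest singular value and $\|K\|^{2-4q}<2$, and initial errors of exact Hölder order $\nu$ with a nonzero leading component. If $\|K\|\ge1$ and $q\ge\frac14$, the error always has exact order $k^{-\nu}$. If $\|K\|<1$, then for every $1\le\gamma<1/(1-q)$ some value of the leading component gives exact order $k^{-\gamma\nu}$. For singular values of exact order $e^{-cn}$, the range extends to $\gamma<1/(1-2q)$. Neither upper limit can be raised in its class of operators. Corresponding iteration counts are obtained for the discrepancy principle. The accelerated rates are shown to occur, but not to be typical.

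*Key words and phrases.* ill-posed problem; steepest descent method; scaling; acceleration; discrepancy principle.

## 1. Introduction

Gradient methods are a standard tool for the ill-posed operator equation

$$Kx=y, \tag{1.1}$$

where $K:X\to Y$ is a bounded linear operator between real Hilbert spaces. We suppose that (1.1) has a solution $\hat x$ and that the measured data satisfy $\|y-y^\delta\|\le\delta$.

For nonlinear equations $F(x)=y$, Neubauer and Scherzer [12] proved a rate for steepest descent under a source condition of order $\frac12$. George and Sabari froze the derivative at $x_0$ in [6], and introduced a new step length in [7]. For (1.1), the method of [7] reads

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-K^*(Kx_k-y),\qquad \alpha_k=\frac{\|s_k\|^2}{\|A^qs_k\|^2}, \tag{1.2}$$

where $A=K^*K$ and $0<q<\frac12$. They state the estimate $\|x_k-\hat x\|=O(k^{-\nu})$ for $x_0-\hat x\in R(A^\nu)$ and $0<2\nu<\frac12-q$, which is the rate of Landweber iteration. (We do not use this result. Inequality (2.15) in its proof infers summability from square summability.)

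Multiplying (1.1) by a constant leaves the classical steepest descent iterates unchanged, but it changes those of (1.2). We ask: *can the choice of units change the order of convergence?* We work with the following assumptions $(\mathcal H)$, where $E_\lambda$ is the spectral projection of $A$ for $[0,\lambda]$.

- $(\mathcal H_0)$ $\beta:=\|K\|^{2-4q}<2$.
- $(\mathcal H_1)$ $\|A\|$ is an isolated point of the spectrum of $A$, and $x_0-\hat x$ has a nonzero component in its eigenspace.
- $(\mathcal H_2)$ $\|E_\lambda(x_0-\hat x)\|\asymp\lambda^\nu$ for $0<\lambda\le\|A\|$, with some $\nu>0$.

Under $(\mathcal H_1)$, condition $(\mathcal H_0)$ is necessary for convergence, because $\alpha_k\|A\|\ge\beta$. The isolation in $(\mathcal H_1)$ holds for every compact $K\ne0$. Condition $(\mathcal H_2)$ is the two-sided version of the spectral source condition of [11].

Under $(\mathcal H)$ we prove the following.

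- If $\|K\|\ge1$ and $q\ge\frac14$, then $\|x_k-\hat x\|\asymp k^{-\nu}$ (see Theorem 3.2). For smaller $q$ this holds under an additional spectral condition, which cannot be omitted when $q\le\frac1{10}$ (see Example 6.2).
- If $\|K\|<1$, then every rate $k^{-\gamma\nu}$ with $1\le\gamma<1/(1-q)$ is obtained by changing only the leading component of $x_0$ (see Theorem 4.6). The range extends to $\gamma<1/(1-2q)$ if the spectrum is *sparse*, meaning that the number of its points in $[x,2x]$ is bounded uniformly in $x>0$. Both upper limits are sharp (see Remark 4.7).

Thus for $q\ge\frac14$, and within $(\mathcal H)$, method (1.2) can beat the Landweber order if and only if $\|K\|<1$.

The closest earlier work concerns well-posed problems and $q=\frac12$. Akaike [2] described steepest descent as a transformation of spectral measures, a viewpoint that we adopt. Pronzato, Wynn and Zhigljavsky [13] extended his two-cycle theorem to Hilbert spaces. Relaxing the step produces chaos and, in experiments, faster convergence; see [13, Remark 3], [14], [5] and the recent analysis [4]. Acceleration by externally prescribed long steps goes back to Young [15]; see also [9] and the hierarchical schedules of [3]. Here the step rule is never altered, and the long steps must arise from the initial value. We obtain them from a Boole-type map (cf. [1]) by the interval covering argument of [10]. We know of no earlier proof that (1.2) can converge with a better order than Landweber iteration.

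Section 2 reduces the problem to the growth of $\sum\alpha_k$. Sections 3 and 4 treat $\|K\|\ge1$ and $\|K\|<1$. Noisy data are considered in Section 5, and Section 6 gives two examples.

## 2. Convergence analysis of method (1.2)

Divide $K$, the data and $\delta$ by $\|K\|$, keeping the iterates and the number $\beta$ unchanged. In the new notation $\|A\|=1$, and (1.2) becomes

$$x_{k+1}=x_k+a_ks_k,\qquad a_k=\beta\frac{\|s_k\|^2}{\|A^qs_k\|^2}\ge\beta. \tag{2.1}$$

Put $p=2q$, $e_k=x_k-\hat x$ and $r_k=Kx_k-y^\delta$, so that $s_k=-K^*r_k$. Exact data correspond to $\delta=0$. Let

$$t_k=\sum_{j<k}a_j,\qquad P_k(\lambda)=\prod_{j<k}(1-a_j\lambda).$$

The positive constants $c,C$ may change from line to line and never depend on $k$ or $\delta$. We have

$$\tfrac12\le1-t_k\lambda\le P_k(\lambda)\le1\qquad\text{for }0\le\lambda\le1/(2t_k). \tag{2.2}$$

For fixed $i\ge0$, splitting the spectrum into geometric intervals and using $(\mathcal H_2)$ gives

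$$\|A^iE_\lambda e_0\|\asymp\lambda^{i+\nu}\ \ \text{for bounded }\lambda,\qquad \|A^ie^{-tA}e_0\|\le Ct^{-i-\nu}. \tag{2.3}$$

We shall also use the classical integral

$$\int_0^\infty\log|1-x|\,\frac{dx}{x^{1+\theta}}=\frac\pi\theta\cot\pi\theta,\qquad0<\theta<1. \tag{2.4}$$

The first lemma is of a familiar type for steepest descent (cf. [8]).

**LEMMA 2.1.** *Assume $(\mathcal H_0)$ and $(\mathcal H_2)$, and let $\tau>1$ and $\delta\ge0$. Suppose that $\|r_j\|>\tau\delta$ for $j\le k$, and put $R_j=\|r_j\|^{-2/(2\nu+1)}$. Then $s_k\ne0$, $t_{k+1}\le CR_k$ and $a_k\le CR_k^p$.*

*Proof.* Let $G_\lambda$ be the spectral projection of $KK^*$ for $[0,\lambda]$. The Rayleigh quotient of $A$ at $E_\lambda s_j$ is at most that at $s_j$, which is at most $\beta/a_j$. Hence

$$\|G_\lambda r_j\|^2-\|G_\lambda r_{j+1}\|^2\ge(2-\beta)a_j\|E_\lambda s_j\|^2. \tag{2.5}$$

In particular $\|G_\lambda r_j\|\le\|G_\lambda r_0\|\le C_0\lambda^{\nu+1/2}+\delta$. Choose $\lambda$ with $C_0\lambda^{\nu+1/2}=\frac{\tau-1}{2\tau}\|r_j\|$. Then $\|G_\lambda r_j\|\le\frac{\tau+1}{2\tau}\|r_j\|$, so

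$$\|s_j\|^2\ge\lambda\|(I-G_\lambda)r_j\|^2\ge c\|r_j\|^2/R_j.$$

Now (2.5) with $\lambda=1$ gives $\|r_{j+1}\|^2\le(1-ca_j/R_j)\|r_j\|^2$. Therefore $R_{j+1}\ge R_j+ca_j$ for $j<k$, and $a_k\le CR_k$. This proves $t_{k+1}\le CR_k$.

Finally, $\int\lambda^{-1}d\|E_\lambda s_k\|^2\le\|r_k\|^2$. Jensen's inequality therefore gives $a_k\le\beta(\|r_k\|^2/\|s_k\|^2)^p\le CR_k^p$. □

**LEMMA 2.2.** *Assume $(\mathcal H_0)$ and $(\mathcal H_2)$. For exact data and $k\ge1$, we have $\|e_k\|\asymp t_k^{-\nu}$ and $a_k\le Ct_k^p$.*

*Proof.* Since $e_k=P_k(A)e_0$, (2.2) and (2.3) give $\|e_k\|\ge ct_k^{-\nu}$ and $\|r_k\|\ge ct_k^{-\nu-1/2}$. Together with Lemma 2.1, this shows $R_k\asymp t_k$ and bounds $a_k$. With $\lambda=1/(2t_k)$,

$$\|e_k\|\le\|E_\lambda e_0\|+\lambda^{-1/2}\|r_k\|\le Ct_k^{-\nu}.\qquad\square$$

**THEOREM 2.3.** *Assume $(\mathcal H_0)$ and $(\mathcal H_2)$, with exact data.*

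*(a) We have $ck^{-\nu/(1-2q)}\le\|x_k-\hat x\|\le Ck^{-\nu}$.*

*(b) Suppose also that $d\|E_\lambda e_0\|^2\ge c\lambda^m\,d\lambda$ on an interval $(0,\ell]$, for some $m\ge0$. Then $\|x_k-\hat x\|\ge c_\gamma k^{-\gamma\nu}$ for every $\gamma>1/(1-q)$.*

*Proof.* Part (a) follows from Lemma 2.2, because $\beta k\le t_k\le Ckt_k^p$.

For (b), fix $0<\theta<\frac12$ and put $H=2+1/\ell+\max_{j<k}a_j\le Ct_k^p$. By (2.4),

$$\int_0^\ell\log|1-a\lambda|\,\frac{d\lambda}{\lambda^{1+\theta}}\ge\frac\pi\theta\cot(\pi\theta)\,a^\theta-C\log(2+a)\ge ca^\theta-C.$$

On $[0,1/H]$ we have $|P_k|\le1$. On $[1/H,\ell]$ we use

$$\log|P_k|\le(m+2)\log H+H^{-m-2}P_k^2,\qquad\int_0^\ell P_k^2\lambda^m\,d\lambda\le C\|e_k\|^2\le C.$$

It follows that $\int_0^\ell\log|P_k|\,\lambda^{-1-\theta}d\lambda\le CH^\theta\log H$. Thus $\sum_{j<k}a_j^\theta\le C(k+H^\theta\log H)$, and

$$t_k\le H^{1-\theta}\sum_{j<k}a_j^\theta\le Ckt_k^{p(1-\theta)}+Ct_k^p\log(2+t_k).$$

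Since $p<1$, we get $t_k\le Ck^{1/(1-p(1-\theta))}$. Take $\theta$ close to $\frac12$ and apply Lemma 2.2. □

## 3. Convergence rate of method (1.2) for $\|K\|\ge1$

In Sections 3 and 4, the eigenvalue $1$ of $A$ is isolated. The rest of the spectrum is denoted by $\Sigma$, and $\Sigma\subset[0,\Lambda]$ with $\Lambda<1$.

In this section $1\le\beta<2$, and we assume

$$2\lambda^p<\beta(1+\lambda)\qquad\text{for all }\lambda\in\Sigma. \tag{3.1}$$

This is automatic for $q\ge\frac14$, since then $2\lambda^p\le2\sqrt\lambda<1+\lambda$.

Let $w_k$ be the component of $s_k$ belonging to $\Sigma$, and put $v_k=\|s_k-w_k\|^2/\|w_k\|^2$.

**LEMMA 3.1.** *Let $1\le\beta<2$ and let (3.1) hold. For any data with $0<v_0<\infty$, all steps satisfy $a_k\le C(v_0+1/v_0)$, where $C$ depends only on $q$, $\beta$ and $\Sigma$.*

*Proof.* Once $w_k=0$, all further steps equal $\beta$. So we consider only indices with $w_k\ne0$. We drop the index and use primes for the following iterates.

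Let $\rho$ be the normalized spectral measure of $w_k$, and let a bar denote its mean value. Put

$$\phi(\lambda)=\frac{\lambda^p}\beta,\qquad z=\frac1a=\frac{v/\beta+\bar\phi}{1+v}<1,\qquad D=\int(\lambda-z)^2d\rho\le1.$$

Then $\rho'=(\lambda-z)^2\rho/D$ and $v'=v(1-z)^2/D$. Define

$$V=\frac1v\int\frac{d\rho}{1-\lambda}.$$

Since $1/v\le V\le C/v$ and $a\le\beta(1+1/v)$, it suffices to bound $V$.

By (3.1) and compactness, there is $\kappa\in(0,1]$ with $1+\lambda-2\phi\ge2\kappa$ on $\Sigma$. The identity $(1-z)^2-(\lambda-z)^2=(1-\lambda)(1+\lambda-2z)$ gives

$$V-V'=\frac1{v(1-z)^2}\int(1+\lambda-2z)\,d\rho.$$

As $z\le\bar\phi+v$, we conclude that

$$V'\le V\qquad\text{if }v\le\kappa. \tag{3.2}$$

If $\beta>1$, then $v'\ge(1-1/\beta)^2v$. So $V'\le C$ when $v>\kappa$, and the proof is complete in this case.

Now let $\beta=1$. From $1-z\ge(1-\Lambda^p)/(1+v)$ we get

$$V'\le C(v+1/v). \tag{3.3}$$

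We claim that for a sufficiently large constant $R$,

$$V''\le V\qquad\text{if }v'>R. \tag{3.4}$$

Statements (3.2)–(3.4) give $V_{k+1}\le\max\{V_k,V_{k-1},C\}$ for $k\ge1$, and (3.3) bounds $V_1$. So it remains to prove (3.4).

Put $c_0=1-\Lambda^{1-p}>0$, so that $\lambda\le(1-c_0)\phi$ on $\Sigma$. Let $g=(z-\phi)/(z-\lambda)$ where $\phi<z$, and $g=0$ elsewhere. Then $0\le g\le1$. Since $v(1-z)=z-\bar\phi\le\int g\,(z-\lambda)\,d\rho$, the Cauchy–Schwarz inequality gives

$$vv'=\frac{(z-\bar\phi)^2}D\le\int g\,d\rho'\le1. \tag{3.5}$$

Consequently $c_0z\le z-\bar\lambda\le\sqrt D\le\sqrt{v/v'}\le1/R$.

Take $R\ge4/c_0^2$. Where $\phi<z$, we then have $1-g\ge c_0\phi/z\ge4\phi$. Using the choice of $\kappa$ at the other points, we find

$$\tfrac12(g+1-\lambda)\le1-(1+\kappa)\phi\qquad\text{on }\Sigma.$$

By (3.5) and the arithmetic–geometric mean inequality,

$$vv'(1-\bar\lambda')\le\big(1-(1+\kappa)\bar\phi'\big)^2.$$

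Take also $R\ge\max\{1/\kappa,\Lambda/(1-\Lambda)\}$. Then $z'\ge\Lambda$, so $0\le z'-\lambda\le z'(1-\lambda)$ on $\Sigma$. Hence

$$V''\le\frac{z'^2(1-\bar\lambda')}{v'(1-z')^2}=v'(1-\bar\lambda')\left(\frac{1+\bar\phi'/v'}{1-\bar\phi'}\right)^2\le\frac1v\left(\frac{(1-(1+\kappa)\bar\phi')(1+\kappa\bar\phi')}{1-\bar\phi'}\right)^2\le\frac1v\le V.$$

This proves (3.4). □

**THEOREM 3.2.** *Let $(\mathcal H)$ hold and let $\|K\|\ge1$ in (1.2). Assume that $q\ge\frac14$ or, more generally, that (3.1) holds. Then, for exact data, the step lengths are bounded and*

$$\|x_k-\hat x\|\asymp k^{-\nu}.$$

*Proof.* By $(\mathcal H_1)$ and $(\mathcal H_2)$ we have $0<v_0<\infty$. Lemma 3.1 gives $t_k\asymp k$, and Lemma 2.2 applies. □

## 4. Convergence rates of method (1.2) for $\|K\|<1$

Now let $\beta<1$ and $b=1-\beta$, and let the data be exact. Fix a unit vector $f$ with $Af=f$. Fix also $w\perp N(I-A)$ with $\|E_\lambda w\|\asymp\lambda^\nu$ for $0<\lambda\le1$. We consider the initial errors

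$$e_0=\xi f+w,\qquad\xi>0. \tag{4.1}$$

Call $\gamma$ *admissible* if $1\le\gamma<1/(1-q)$, or if the spectrum is sparse and $1\le\gamma<1/(1-2q)$.

We first show that the steps nearly follow an expanding map of the line. We then construct a fast step sequence compatible with that map, and finally choose $\xi$ to realize it.

By (2.2), $w_k=-P_k(A)Aw$ never vanishes. So each $a_k$ is continuous in $\xi$, and $a_k>\beta$. Put $\omega_k=\|Aw_k\|/\|w_k\|$. For $N\ge1$,

$$t_k\le CN\ \text{ and }\ |P_k(\lambda)|\le Ce^{-cN\lambda}+CN^{-2-\nu}\text{ on }\Sigma\quad\Longrightarrow\quad\omega_k\le C/N. \tag{4.2}$$

Indeed, (2.2) and (2.3) give $\|w_k\|\ge cN^{-1-\nu}$ and $\|Aw_k\|\le CN^{-2-\nu}$.

Write $a(u)=\beta+be^u$, and define $u_k$ by $a_k=a(u_k)$. For $u\ne0$ let

$$T(u)=-2\log|2b\sinh(u/2)|=-|u|+2\log\frac1b-2\log(1-e^{-|u|}). \tag{4.3}$$

Equivalently, $a(T(u))-\beta=(a(u)-\beta)/(a(u)-1)^2$. This is the Boole-type map $x\mapsto|bx-\beta/x|$ in logarithmic coordinates.

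We have $|T'(u)|=\coth(|u|/2)>1$. The inverse branches $S_+:\mathbb R\to(0,\infty)$ and $S_-:\mathbb R\to(-\infty,0)$ are therefore 1-Lipschitz, and strictly contracting on compact sets. The point $u_*>0$ with $a(u_*)=2$ is fixed by $T$.

**LEMMA 4.1.** *There is $c_1=c_1(\beta)>0$ with the following property. Let $0<\mu\le1\le H$ and $u_k\ne0$. If*

$$a(u_k)\le H,\qquad a(T(u_k))\le H,\qquad H\max\{\omega_k,\omega_{k+1}\}^p\le c_1\mu,$$

*then $|u_{k+1}-T(u_k)|\le\mu$.*

*Proof.* Put $m_k=\|A^qw_k\|^2/\|w_k\|^2$. By Jensen's inequality, $m_k\le\omega_k^p$. From (2.1),

$$v_k(a_k-\beta)=\beta-m_ka_k,\qquad v_{k+1}=v_k(a_k-1)^2\frac{\|w_k\|^2}{\|w_{k+1}\|^2}.$$

Therefore

$$e^{u_{k+1}-T(u_k)}=\frac{\beta-m_{k+1}a_{k+1}}{\beta-m_ka_k}\cdot\frac{\|w_{k+1}\|^2}{\|w_k\|^2}.$$

Here $m_ka_k\le c_1\mu$ and $\big|\|w_{k+1}\|/\|w_k\|-1\big|\le a_k\omega_k\le c_1\mu$. For small $c_1$ the right side is at most $2$, so $a_{k+1}\le2H$. It follows that the right side is $1+O(c_1\mu)$. □

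Fix $d_0>0$ with $e^{3d_0}\le\frac32$ and $\Lambda a(u_*+d_0)<2$, and put $J_0=[u_*-d_0,u_*+d_0]$. Then

$$|1-a(u)\lambda|\le e^{-c\lambda}\qquad(u\in J_0,\ 0\le\lambda\le\Lambda). \tag{4.4}$$

Let $J=[u_*-d,u_*+d]$ with $0<d\le d_0$, and write $I^\mu$ for the closed $\mu$-neighbourhood of an interval $I$. A word $\epsilon_0\dots\epsilon_{n-1}$ of signs determines intervals

$$I_n=J,\qquad I_j=S_{\epsilon_j}(I_{j+1}^\mu).$$

We call the word a *loop with margin $\mu$* if $I_0\subset J$. A *run* of the loop is any choice of steps $a_j\in a(I_j)$ for $0\le j<n$. Its *polynomial* is $\prod_j(1-a_j\lambda)$. For small $\mu$, the one-letter word $+$ is a loop, which we call the *idle loop*.

**LEMMA 4.2.** *Let $0<\kappa\le\frac12$ and $e^{3d}\le1+\kappa$. There are $M\ge2$ and $C$ such that, for $h\ge M$ and $0<\mu\le1/(C\log h)$, some loop with margin $\mu$ and length at most $C\log h$ has the following properties in every run.*

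*(i) One step lies in $[(1-\kappa)h,(1+\kappa)h]$, and the others are at most $C$.*

*(ii) For $0\le\lambda\le\Lambda$, the product of $|1-a_j\lambda|$ over the other steps is at most $e^{-\lambda}$. The product over any subset of them is at most $e^{C\lambda}$.*

*Proof.* Choose $R>1$ with $T(-R)\le-1$. The map $T$ is even. On $(-\infty,0)$ it is increasing and satisfies $T(u)\ge u+2\log(1/b)$. So if $|U|>R$, there is $1\le n\le C|U|$ with

$$T^j(U)<-R\quad(1\le j<n),\qquad T^n(U)\in[-R,-1]. \tag{4.5}$$

We first show that the iterated preimages of $u_*$ are dense. Suppose that no iterate of a bounded open interval $I$, with midpoint $u$, contains $0$. Let $\ell_j$ be the radius of the largest open interval centred at $T^j(u)$ and contained in $T^j(I)$. Then $\ell_j$ is nondecreasing. By (4.5), $T^j(u)\in[-R,R]$ infinitely often. At those times $\ell_j\le R$ and $\ell_{j+1}\ge\ell_j\coth R$, which is impossible. So some iterate of $I$ contains $0$. Two more applications of $T$ cover a left half-line, and this contains $S_-^i(u_*)$ for large $i$.

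Hence there is a finite set of words $W$ such that each point of $[-R,-1]$ is within $d$ of some $S_W(u_*)$. Here $S_W$ is the corresponding composition of branches.

Let $a(U)=h$, take $n$ from (4.5), and choose $W$ with $|S_W(u_*)-T^n(U)|\le d$. Consider the word

$$(+)^l\ +\ (-)^{n-1}\ W\ (+)^{l'},$$

where $l$ and $l'$ are constants chosen below. Its length is at most $C\log h$, so we may assume that $\mu$ times its length is at most $d/2$.

Since $U=S_+S_-^{n-1}(T^n(U))$, the interval $I_l$ lies within $3d$ of $U$. This gives the long step in (i). For large $M$ it also gives $I_{l-1}\subset(0,1]$. The iterates of $S_+$ converge to $u_*$ uniformly on $[0,1]$. Fix $l$ so that $S_+^{l-1}([0,1])$ lies within $d/2$ of $u_*$. Then $I_0\subset J$.

The steps belonging to $(+)^l$ and $W$ are bounded in number and size, independently of $h$ and $l'$. They contribute at most $e^{C\lambda}$. The steps belonging to $(-)^{n-1}$ are less than $1$, so their factors lie in $[0,1]$. The last $l'$ intervals lie in $J$. By (4.4), a sufficiently large $l'$ gives (ii). □

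We call this loop an *excursion* with target $h$. The number $M$ may be increased freely.

**LEMMA 4.3.** *Let $\frac12<\theta<1$, or let $0<\theta<1$ and the spectrum be sparse. Put $\psi(x)=\min\{x,x^\theta\}$. There are $d,M,c,C$ such that for each $H\ge M$ there is a finite sequence of loops with margin $1/(C\log H)$, called a cycle of height $H$, with these properties in every run.*

*(i) The number of steps is $\asymp H^\theta$, and their sum is $\asymp H$.*

*(ii) On $\Sigma$, the polynomial of the cycle has modulus at most $e^{-c\psi(H\lambda)}$. Every initial partial product has modulus at most $e^{C\psi(H\lambda)}$.*

*Proof.* We shall find $\kappa\in(0,\frac12]$ and then, for any fixed $M$, a list of targets $h_i\in[M,H]$ that includes $H$ and satisfies

$$\#\{i:h_i\ge x\}\le C(H/x)^\theta\qquad(0<x\le H), \tag{4.6}$$

$$\sum_iL(h_i\lambda)\le-c\psi(H\lambda)+CH^\theta\lambda\qquad(\lambda\in\Sigma). \tag{4.7}$$

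Here $L(x)=\log(|1-x|+\kappa x)$, so that $\log|1-a\lambda|\le L(h\lambda)$ whenever $|a-h|\le\kappa h$. Note that $-C_\kappa x\le L(x)\le\log(1+2x)$.

Integration of (4.6) gives

$$\sum_ih_i\le CH,\qquad\sum_i\log h_i\le CH^\theta,\qquad\sum_i\log(1+2h_i\lambda)\le C\psi(H\lambda). \tag{4.8}$$

Take $d$ and $M$ as in Lemma 4.2. The cycle consists of one excursion for each $h_i$, followed by $\lceil C'H^\theta\rceil$ idle loops. For large $C'$, the idle loops cancel the last term of (4.7), by (4.4). Then (i) and (ii) follow from (4.7), (4.8), Lemma 4.2 and $\lambda\le\psi(H\lambda)$. It remains to construct the list.

*Case $\theta>\frac12$.* Put $\Phi(x)=x^{-\theta}L(x)$. By (2.4), we can fix $\kappa$ so small that $\int_0^\infty\Phi(x)\,dx/x<0$. The function $\Phi(e^s)$ is continuous and decays exponentially as $|s|\to\infty$, so its Riemann sums converge uniformly under shifts. Thus for some $\varrho>1$,

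$$\sum_{j\in\mathbb Z}\Phi(x\varrho^{-j})\le-1\qquad\text{for all }x>0.$$

We deduce that

$$\sum_{j\ge0}\varrho^{j\theta}L(x\varrho^{-j})=x^\theta\sum_{j\ge0}\Phi(x\varrho^{-j})\le-c\psi(x).$$

Indeed, for $x\ge2/(1+\kappa)$, the omitted terms with $j<0$ are positive. For smaller $x$, all terms with $j\ge0$ are negative, and any fixed term with $\varrho^j\ge2$ in the first sum is at most $-cx$.

List each number $H\varrho^{-j}\ge M$, $j\ge0$, with multiplicity $\lceil Z\varrho^{j\theta}\rceil$. Rounding the multiplicities up adds at most $\sum_{j\ge0}\log(1+2H\lambda\varrho^{-j})\le C\psi(H\lambda)$, which is absorbed by taking $Z$ large. Omitting the numbers below $M$ adds at most

$$CZH^\theta\lambda\sum_{H\varrho^{-j}<M}(H\varrho^{-j})^{1-\theta}\le CH^\theta\lambda.$$

This proves (4.7), and (4.6) follows by summing a geometric series.

*Sparse case.* List $H$ once. For each $\lambda'\in\Sigma\cap[1/H,1/M]$, list $1/\lambda'$ with multiplicity $\lceil(H\lambda')^\theta\rceil$. Then (4.6) and (4.8) hold with constants that depend only on $\theta$ and the sparsity bound.

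For $\lambda\in\Sigma\cap[1/H,1/M]$, the targets $1/\lambda$ contribute at most $(H\lambda)^\theta\log\kappa$ to the sum in (4.7), and the others at most $C\psi(H\lambda)$. So the sum is at most $-\psi(H\lambda)$ if $\kappa$ is small. For $\lambda<1/H$, all terms are nonpositive and $L(H\lambda)\le-H\lambda/2$. For $\lambda>1/M$, use (4.8) and $\psi(H\lambda)\le MH^\theta\lambda$. Only this last range needs the final term of (4.7). □

**PROPOSITION 4.4.** *Let $\gamma$ be admissible and let $c_2,C_2>0$. There is $n_0$ with the following property. Suppose that $n\ge n_0$ and that $\Xi\subset(0,\infty)$ is a compact interval with*

$$u_n(\Xi)\supset J_0,\qquad t_n\le C_2n,\qquad|P_n(\lambda)|\le C_2e^{-c_2n\lambda}\quad(\xi\in\Xi,\ \lambda\in\Sigma). \tag{4.9}$$

*Then some $\xi\in\Xi$ satisfies $k\asymp n+t_k^{1/\gamma}$ for all $k\ge n$, with constants independent of $n$ and $\Xi$.*

*Proof.* By admissibility, we can choose $\theta$ as in Lemma 4.3 and $0\le\sigma<p$ with $1/\gamma=1-\sigma(1-\theta)$. Put $N_j=2^jn$ and $H_j=MN_j^\sigma$. Starting at index $n$, prescribe stages $j=0,1,\dots$, where stage $j$ consists of $\lceil N_j/H_j\rceil$ cycles of height $H_j$.

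Consider any steps that follow this prescription. Stage $j$ has $\asymp N_jH_j^{\theta-1}\asymp N_j^{1/\gamma}$ steps, and their sum is $\asymp N_j$. So throughout stage $j$ we have $t_k\asymp N_j$ and $k\asymp n+N_j^{1/\gamma}$.

Apply Lemma 4.3(ii) to the preceding stage, or use (4.9) if $j=0$. Throughout stage $j$ this gives

$$|P_k(\lambda)|\le C\exp\big(-(cN_j/H_j-C)\psi(H_j\lambda)\big)\qquad(\lambda\in\Sigma).$$

Since $N_j/H_j=N_j^{1-\sigma}/M$, for large $n_0$ the right side is at most $Ce^{-cN_j\lambda}+CN_j^{-2-\nu}$. By (4.2),

$$\omega_k\le C/N_j. \tag{4.10}$$

We now realize the prescription. Suppose that $\Xi_k\subset\Xi$ is a compact interval on which $a_n,\dots,a_{k-1}$ follow it, and that $u_k(\Xi_k)$ equals the interval $I$ prescribed for index $k$. Such an interval exists for $k=n$. This follows from (4.9) and an elementary fact: a continuous function on a compact interval whose range contains $I$ maps some compact subinterval exactly onto $I$.

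We have $T(I)=(I')^\mu$, where $\mu=1/(C\log H_j)$ and $I'$ contains the next prescribed interval. Also $a(\cdot)\le CH_j$ on $I\cup T(I)$. The numbers $\omega_k$ and $\omega_{k+1}$ depend only on $a_0,\dots,a_k$, so both satisfy (4.10).

As $\sigma<p$, the quantity $H_jN_j^{-p}\log H_j$ is uniformly small for large $n_0$. Lemma 4.1 therefore gives $|u_{k+1}-T(u_k)|\le\mu$ on $\Xi_k$. By the intermediate value theorem, $u_{k+1}(\Xi_k)\supset I'$. Hence we can choose $\Xi_{k+1}\subset\Xi_k$. Any $\xi\in\bigcap_k\Xi_k$ has the required property. □

**LEMMA 4.5.** *For every sufficiently large $n$ there is a compact interval $\Xi\subset(1,\infty)$ on which $a_0,\dots,a_{n-1}<1$ and for which $u_n(\Xi)\supset J_0^1$. In particular, (4.9) holds with $c_2=\beta$ and $C_2=1$.*

*Proof.* Let $\mathcal U$ be the set of $\xi\ge1$ with $a_j<1$ for all $j<n$. By induction on $j$, we have $a_j\to\beta$ as $\xi\to\infty$. So $\mathcal U$ contains all large $\xi$.

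On $\mathcal U$ we have $t_k\le k$ and $|P_k(\lambda)|\le e^{-\beta k\lambda}$ for $k\le n$. Hence $\omega_{n-1},\omega_n\le C/n$ by (4.2). If $1\in\mathcal U$, then at $\xi=1$ we have $v_{n-1}\le Cb^{2n}n^{2+2\nu}$ and $m_{n-1}\le Cn^{-p}$. For large $n$ this gives $a_{n-1}\ge\beta/(v_{n-1}+m_{n-1})>1$, a contradiction.

So the unbounded component of $\mathcal U$ is an interval $(\xi_1,\infty)$, and $\max_{j<n}a_j=1$ at $\xi_1$. If $a_j\le1$, the weight $(1-a_j\lambda)^2$ decreases on $[0,1]$. Reweighting by it does not increase the mean of $\lambda^p$, so $a_{j+1}\ge a_j$. Thus $a_{n-1}(\xi_1)=1$, and $u_{n-1}$ maps $(\xi_1,\infty)$ onto $(-\infty,0)$.

Choose $\Xi$ with $u_{n-1}(\Xi)=S_-(J_0^2)$. Lemma 4.1 with $\mu=1$ and the intermediate value theorem give $u_n(\Xi)\supset J_0^1$. □

**THEOREM 4.6.** *Let $\|K\|<1$ in (1.2), let $\|A\|$ be isolated in the spectrum of $A$, and let $f,w$ be as in (4.1). Let $1\le\gamma<1/(1-q)$, or $1\le\gamma<1/(1-2q)$ if the spectrum is sparse. Then there is $\xi>0$ such that (1.2), with exact data and $x_0=\hat x+\xi f+w$, satisfies*

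$$\|x_k-\hat x\|\asymp k^{-\gamma\nu}.$$

*Proof.* Lemma 4.5 and Proposition 4.4 give $\xi$ with $t_k\asymp k^\gamma$. Apply Lemma 2.2. □

**REMARK 4.7.** *By Theorem 2.3(a), no operator admits $\gamma>1/(1-2q)$ under $(\mathcal H)$. For the other limit, take $X=\mathbb R\oplus L^2(0,\frac12)$. Let $A$ act as $1$ on the first summand and as multiplication by $\lambda$ on the second, and let $w(\lambda)=\lambda^{\nu-1/2}$. Then Theorem 2.3(b) excludes every $\gamma>1/(1-q)$.*

*We do not decide whether the endpoint exponents are attained, or whether the accelerating values of $\xi$ have positive measure.*

## 5. Convergence rates of method (1.2) with noisy data

Replace $y$ by $y^\delta$ in (1.2), and denote the iterates by $x_k^\delta$. Fix $\tau>1$, and let $k_*$ be the first index with $\|Kx_k^\delta-y^\delta\|\le\tau\delta$.

**PROPOSITION 5.1.** *Assume $(\mathcal H_0)$ and $(\mathcal H_2)$. For small $\delta>0$, the index $k_*$ is finite and, uniformly in $y^\delta$,*

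$$t_{k_*}\asymp\delta^{-2/(2\nu+1)},\qquad\|x_{k_*}^\delta-\hat x\|\le C\delta^{2\nu/(2\nu+1)}.$$

*Proof.* For small $\delta$ we have $k_*\ge1$. Lemma 2.1 and $t_k\ge\beta k$ show that $k_*$ is finite and give the upper bound for $t=t_{k_*}$. Since $r_k=P_k(KK^*)r_0$, (2.2) and (2.3) give $\tau\delta\ge\frac12(ct^{-\nu-1/2}-\delta)$, which is the lower bound.

Next, $e_{k_*}=P_{k_*}(A)e_0+Q(A)K^*(y^\delta-y)$, where $Q=(1-P_{k_*})/\lambda$. By (2.2), $0\le Q\le t$ on $[0,1/(2t)]$. Splitting the spectrum at $1/(2t)$ yields

$$\|e_{k_*}\|\le Ct^{-\nu}+\sqrt t\,\delta+\sqrt{2t}\,(\tau+1)\delta.\qquad\square$$

So the order of this error bound does not depend on the scaling. The number of iterations can depend on it.

**THEOREM 5.2.** *(a) Under the assumptions of Theorem 3.2, $k_*\asymp\delta^{-2/(2\nu+1)}$ for small $\delta$, uniformly in $y^\delta$.*

*(b) Let $K,f,w$ be as in Theorem 4.6. There is a single initial guess $x_0=\hat x+\hat\xi f+w$ with the following property. For every admissible $\gamma$ and all sufficiently small $\delta$, some $y^\delta$ with $\|y-y^\delta\|\le\delta$ gives*

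$$k_*\asymp\delta^{-\frac2{\gamma(2\nu+1)}}.$$

*Proof.* (a) For small $\delta$, the number $v_0$ stays in a compact subset of $(0,\infty)$. Apply Lemma 3.1 and Proposition 5.1.

(b) Take $J=J_0$, $\kappa=\frac12$ and a fixed small margin. We use two blocks of equal length. The first is an excursion with a fixed target $h>2\max a(J_0)$, followed by enough idle loops to make its polynomial at most $e^{-\lambda}$ in modulus on $\Sigma$. The second consists of idle loops only.

Start from Lemma 4.5 with a large fixed $n$. Any succession of these blocks gives $t_k\le Ck$ and $|P_k(\lambda)|\le Ce^{-ck\lambda}$ on $\Sigma$, and hence $\omega_k\le C/k$. By the interval induction in Proposition 4.4, either block can be realized next, on a subinterval whose image at the end of the block covers $J_0$. The two subintervals are disjoint, because only the first block contains a long step. We always choose the shorter one.

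This gives nested compact intervals $\Xi^{(i)}$ of length at most $C2^{-i}$. They satisfy (4.9), with fixed constants, at times $n_i\asymp i$. Let $\hat\xi$ be their common point.

Given $\delta$, choose $i\asymp\log(1/\delta)$ with $|\Xi^{(i)}|\le\delta$. Take $\xi\in\Xi^{(i)}$ from Proposition 4.4, and set $y^\delta=y+(\hat\xi-\xi)Kf$. Then $\|y-y^\delta\|\le\delta$ and $Kx_0-y^\delta=K(\xi f+w)$. The steps are therefore those belonging to $\xi$. By Proposition 5.1, $k_*\ge n_i$ for small $\delta$, and

$$k_*\asymp\log(1/\delta)+t_{k_*}^{1/\gamma}\asymp\delta^{-\frac2{\gamma(2\nu+1)}}.\qquad\square$$

## 6. Examples

**EXAMPLE 6.1.** Let $q=\frac14$, the value used in the example of [7], and let

$$(Kx)(t)=c\int_0^tx(s)\,ds\qquad\text{on }L^2[0,1].$$

The singular values are $2c/((2i-1)\pi)$, with right singular functions $f_i(t)=\sqrt2\cos((i-\frac12)\pi t)$. Take

$$x_0-\hat x=\xi f_1+\sum_{i\ge2}i^{-2\nu-1/2}f_i,\qquad\xi\ne0.$$

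For $\pi/2\le c<\pi$, the error has exact order $k^{-\nu}$ for every $\xi$. For $0<c<\pi/2$, each order $k^{-\gamma\nu}$ with $1\le\gamma<\frac43$ occurs for some $\xi$.

In particular, for $c=1$ some initial guess has error of exact order $k^{-1.3\nu}$. After both sides of the equation are multiplied by $2$, the same initial guess has error of exact order $k^{-\nu}$.

**EXAMPLE 6.2.** We show that (3.1) cannot be omitted from Theorem 3.2 when $q\le\frac1{10}$. Fix $1<\gamma<1/(1-2q)$.

Consider the recursion (2.1) with $\beta=\frac13$, but now let $A$ have the simple eigenvalues $4$, $1$ and all $2^{-i}\le1/M$, where $M$ is chosen below. This is method (1.2) for a compact operator with

$$\|K\|^{2-4q}=4^{1-2q}/3\in(1,2).$$

Apply the sparse construction of Section 4 with $Af=f$, with $\Lambda=\frac12$, and with $\Sigma$ the part of the spectrum in $[0,1/M]$. The choice of $\kappa$ there does not depend on $M$. The final term of (4.7) is absent, so we omit the idle loops at the end of each cycle. The list still has $\asymp H^\theta$ targets. It remains to control the component at the eigenvalue $4$.

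For an excursion with target $h$, (4.3) and (4.5) give $U\le2n\log(1/b)+C$, that is, $h\le C(9/4)^n$. The intervals belonging to $(-)^{n-1}$ lie within $3d$ of the points $T^j(U)$. So all but a bounded number of their steps satisfy $|1-4a_j|\le\frac25$. At $\lambda=4$, the polynomial of the excursion therefore has modulus at most

$$Ch(2/5)^n\le C(9/10)^n\le\tfrac12,$$

provided $M$ is large. Its partial products have modulus at most $Ch$.

Start from Lemma 4.5, with $w$ belonging to $\Sigma$, at a large index $n'$. Add to $w$ a small nonzero multiple of the eigenvector for $4$. By continuity, we can do this so that (4.9) persists and the new component of $w_{n'}$ is at most $e^{-n'}$.

During stage $j$, this component is at most $CH_je^{-cN_j/H_j}\le CN_j^{-2-\nu}$. So (4.10) still holds. Lemma 4.1 uses $w$ only through $\omega_k$ and $\omega_{k+1}$, and the proof of Proposition 4.4 therefore goes through. It gives $\xi$ with $t_k\asymp k^\gamma$.

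All of $(\mathcal H)$ holds and $\|K\|>1$, yet Lemma 2.2 gives $\|x_k-\hat x\|\asymp k^{-\gamma\nu}$. We do not determine the exact range of $q<\frac14$ for which such examples exist.
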